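# A Chi-Square Law for the Variance Ratio No-Cointegration Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the limiting null distribution of the residuals-based variance ratio statistic, VR, depends on the number $m$ of integrated regressors. So far the distribution has been evaluated only by simulation. For regressions with an intercept ($p=1$), or an intercept and a linear trend ($p=2$), we obtain its distribution function exactly for every $m$. The formula shows that the limit of $\mathrm{VR}^{-1/2}$ is nearly chi-square with $2m+4p+1$ degrees of freedom. The two distribution functions differ by $O(1/m)$, and the ratio of the two tails is found uniformly over all $m$ and all significance levels. We also prove that critical values decrease strictly in $m$, so the test remains valid when the regressors are cointegrated among themselves. The chi-square law fails without an intercept and under GLS demeaning.

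## 1 Introduction

No-cointegration tests based on ordinary least squares (OLS) residuals have limiting null distributions that change with the number $m$ of integrated regressors (Engle and Granger, 1987; Phillips and Ouliaris, 1990). The limits are functionals of a Brownian motion from which its projection on $m$ other Brownian motions has been removed. This process is not Gaussian, and critical values are simulated for one $m$ at a time (MacKinnon, 1996).

The variance ratio test is no exception. Reichold (2022) applies the unit root statistic of Breitung (2002) to regression residuals, derives its limit, and simulates quantiles for $m\le5$. His table contains a pattern. With an intercept and a trend, the inverse square roots of the five 5% critical values are
$$19.6,\quad 22.3,\quad 25.1,\quad 27.7,\quad 30.2.$$
The 95% quantiles of the chi-square distributions with $11,13,15,17,19$ degrees of freedom are
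$$19.7,\quad 22.4,\quad 25.0,\quad 27.6,\quad 30.1.$$
Is there a chi-square law behind this nonstandard distribution?

This paper shows that there is. We derive an exact formula for the change in the distribution function caused by one additional regressor. The change is positive, which orders the critical values and permits cointegrated regressors. It is also close to a Poisson probability, as is the change caused by adding two degrees of freedom to a chi-square variable. Summing over the regressors gives the main result, Proposition 4. Each integrated regressor contributes two degrees of freedom, and the linear trend contributes four.

Earlier analytical work concerns other cases or other statistics. For $m=0$ the problem involves only Gaussian quadratic forms (Nabeya and Tanaka, 1988), and Hosseinkouchack (2014) analyzes Breitung's test in that case. Ernst et al. (2017, 2025) compute moments of the correlation of two Brownian motions. Pillai (2026) obtains its density, and that of the partial correlation of three Brownian motions. The last two papers exploit rotation invariance, as we do. Doornik (1998) fits gamma distributions to the limits of system cointegration tests by matching moments. Growing dimensions are treated by Phillips (2002) for deterministic regressors, and by Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) for system tests. We know of no earlier formula for the limiting distribution function of the residuals-based VR statistic with $m\ge1$, and of no earlier chi-square approximation to it.

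Section 2 states the model, and Section 3 presents the theory. Sections 4 and 5 apply the chi-square law to published critical values and test statistics. Section 6 concludes. The Appendix contains all proofs.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and $\overset{w}{\to}$ denotes weak convergence. The letter $C$, and the constants implied by $O(\cdot)$, are absolute and may change between occurrences.

## 2 The Model and Assumptions

Following Reichold (2022), let
$$x_t=x_0+\mu t+\sum_{s=1}^t v_s,\qquad y_t=d_t'\tau+x_t'\beta+u_t,\qquad u_t=\rho u_{t-1}+\xi_t,$$
for $t=1,\dots,T$, where $x_t$ is $m$-dimensional and the initial values are $O_{\mathbb P}(1)$. The null hypothesis is $\rho=1$. There are three specifications of the $p$-dimensional vector $d_t$:

- **D0:** no deterministic terms ($p=0$), with $x_0=\mu=0$.
- **D1:** $d_t=1$ ($p=1$), with $\mu=0$.
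- **D2:** $d_t=[1,t]'$ ($p=2$).

**Assumption 1.** The process $[\xi_t,v_t']'$ is strictly stationary and ergodic, with mean zero, a finite positive definite covariance matrix and a continuous spectral density. Its partial sums satisfy a functional central limit theorem with positive definite long-run covariance matrix.

Let $\widehat u_t$ be the OLS residuals of $y_t$ on $d_t$ and $x_t$. Let $\widetilde W_0,\widetilde W_1,\dots$ be independent standard Brownian motions, demeaned in case D1 and linearly detrended in case D2. Write $W_m^+$ for the residual of the $L^2$ projection of $\widetilde W_0$ on $\widetilde W_1,\dots,\widetilde W_m$. Under Assumption 1 and $\rho=1$, Reichold (2022, Proposition 1) shows that, as $T\to\infty$,
$$\mathrm{VR}:=\frac{T^{-2}\sum_{t=1}^T\big(\sum_{s=1}^t\widehat u_s\big)^2}{\sum_{t=1}^T\widehat u_t^2}\ \overset{w}{\to}\ \mathcal G_m:=\frac{\int_0^1\big(\int_0^rW_m^+(s)\,ds\big)^2dr}{\int_0^1W_m^+(r)^2\,dr}.\tag{2.1}$$
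The case $m=0$ is due to Breitung (2002). The test rejects for small values of VR, so we study the upper tail of
$$X_m:=\mathcal G_m^{-1/2}.$$

Assumption 1 excludes cointegration among the regressors. One of our results allows it, in the following form.

**Assumption 2.** There are a nonsingular matrix $N$ and a matrix $\Pi$ such that $Nx_t=\Pi d_t+[x_{1t}',x_{2t}']'$. The block $x_{1t}=\sum_{s\le t}v_{1s}$ has dimension $m_1\in\{0,\dots,m\}$, and $[\xi_t,v_{1t}']'$ satisfies Assumption 1. The block $x_{2t}$ is strictly stationary and ergodic, with mean zero and a finite positive definite covariance matrix.

## 3 Asymptotic Theory

### 3.1 Preliminaries

Let $\Sigma$ be the covariance operator of $\widetilde W_0$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\varphi_j$. Then $\widetilde W_0=\sum_j\lambda_j^{1/2}\varepsilon_j\varphi_j$ with independent standard normal $\varepsilon_j$. Define
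$$\mathcal D(z):=\prod_{j\ge1}(1+z\lambda_j)=\sum_{n\ge0}e_nz^n.$$
Thus $e_n$ is the $n$-th elementary symmetric function of the eigenvalues. We write $e_n^{(j)}$ for the same function with $\lambda_j$ omitted. The following expressions are classical (cf. Nabeya and Tanaka, 1988), and the last column defines a constant used below.

| Case | $\mathcal D(\sigma^2)$ | $e_n$ | $c_p$ |
|---|---|---|---|
| D0 | $\cosh\sigma$ | $1/(2n)!$ | |
| D1 | $\sigma^{-1}\sinh\sigma$ | $1/(2n+1)!$ | $1/2$ |
| D2 | $12\sigma^{-4}(2+\sigma\sinh\sigma-2\cosh\sigma)$ | $24(n+1)/(2n+4)!$ | $6$ |

An intercept gives the variance ratio a special structure. If $u$ is orthogonal to the deterministic functions, then $\langle u,\Sigma u\rangle=\int_0^1(\int_r^1u)^2dr$. In cases D1 and D2 we also have $\int_0^1u=0$, and therefore
$$\mathcal G_m=\frac{\langle W_m^+,\Sigma W_m^+\rangle}{\|W_m^+\|^2}.\tag{3.1}$$
The statistic is a Rayleigh quotient of the covariance operator of the data.

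Our tool for handling $W_m^+$ replaces the $m$ regressors by one scalar penalty. For $\kappa\ge0$, define the ridge residual
$$U_\kappa:=(I+\kappa\Sigma)^{-1}\widetilde W_0=\sum_j\frac{\lambda_j^{1/2}\varepsilon_j}{1+\kappa\lambda_j}\,\varphi_j.$$

**Lemma 1.** *Let $F$ be bounded and measurable, with $F(cu)=F(u)$ for all $c>0$. In cases D0, D1 and D2, for every $m\ge0$,*
$$\mathbb E F(W_m^+)=\sum_j\int_0^\infty\frac{\kappa^m\lambda_je_m^{(j)}}{(1+\kappa\lambda_j)\mathcal D(\kappa)}\,\mathbb E\big[\varepsilon_j^2F(U_\kappa)\big]\,d\kappa.\tag{3.2}$$

**Remark 1.** Draw independent variables $K_j$ with $\mathbb P(K_j\le\kappa)=\kappa\lambda_j/(1+\kappa\lambda_j)$, as in the Pareto sampling scheme of Rosén (1997). Exactly $n$ of them lie below $\kappa$ with probability $e_n\kappa^n/\mathcal D(\kappa)$. The weight in (3.2) is therefore the joint density of the $(m+1)$-th smallest value $\kappa^*$ and its index $j^*$. Up to scale, $W_m^+$ is distributed as $U_{\kappa^*}$ with $\varepsilon_{j^*}$ replaced by a symmetric variable whose square is $\chi_3^2$.

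**Remark 2.** The idea that random regressors act like a ridge penalty is well known. It holds approximately in high dimensions (Dereziński et al., 2020; Han and Xu, 2023), and exactly for expectations under a determinantal surrogate design (Dereziński et al., 2019). We need an exact distributional version for independent Gaussian regressors.

### 3.2 The Exact Limiting Null Distribution

For $x>0$ put
$$\Delta_0(x):=\mathbb P(X_0>x),\qquad \Delta_m(x):=\mathbb P(X_m>x)-\mathbb P(X_{m-1}>x),$$
so that $\mathbb P(\mathcal G_m<x^{-2})=\sum_{n=0}^m\Delta_n(x)$. For $m\ge1$, $h\ge0$ and $\eta\in\mathbb R$, define
$$q_j:=\frac1{x^2\lambda_j},\qquad \theta_j:=\frac{\lambda_je_{m-1}^{(j)}}{e_m},\qquad Q(q):=(q-1)^2+(1+h)^2q-2i\eta(q-1).$$
Note that $\sum_j\theta_j=m$. Factor $Q(q)=(q+z_1)(q+z_2)$ and set
$$\Phi(h,\eta):=\big[\mathcal D(x^2z_1)\mathcal D(x^2z_2)\big]^{-1/2},\qquad S(h,\eta):=\sum_j\theta_j\frac{1-q_j}{Q(q_j)}.$$
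The square root is chosen continuous in $\eta$ and positive at $\eta=0$.

**Proposition 1.** *In cases D1 and D2, for all $x>0$ and $m\ge1$,*
$$\Delta_0(x)=\frac1\pi\int_{\mathbb R}\frac{\Phi(0,\eta)}{1+2i\eta}\,d\eta,\qquad \Delta_m(x)=\frac{e_mx^{2m}}{\pi}\int_0^\infty h^{m-1}\int_{\mathbb R}\Phi(h,\eta)S(h,\eta)\,d\eta\,dh.$$

The dimension of the integrals does not grow with $m$. The integrands are elementary, because partial fractions reduce $S$ to sums $\sum_j\lambda_j^2e_{m-1}^{(j)}/(1+\kappa\lambda_j)$ with $\kappa=x^2z_1$ or $\kappa=x^2z_2$. Such a sum is the coefficient of $z^{m-1}$ in $\{\mathcal D'(z)-\mathcal D(z)\mathcal D'(\kappa)/\mathcal D(\kappa)\}/(\kappa-z)$.

The same calculation determines the sign of $\Delta_m$.

**Proposition 2.** *Consider cases D1 and D2.*

*(a) For $m\ge1$ and $0<v<\lambda_1$, we have $\mathbb P(\mathcal G_m<v)>\mathbb P(\mathcal G_{m-1}<v)$. Hence the $\alpha$-quantile of $\mathcal G_m$ decreases strictly in $m$ for every $\alpha\in(0,1)$.*

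*(b) Under Assumption 2 and $\rho=1$, we have $\mathrm{VR}\overset{w}{\to}\mathcal G_{m_1}$. The test that uses the $\alpha$-quantile of $\mathcal G_m$ has limiting rejection probability at most $\alpha$, with equality if and only if $m_1=m$.*

Controlling the asymptotic level therefore requires no preliminary test of the cointegrating rank of the regressors.

### 3.3 The Chi-Square Law

We first evaluate the integrals in Proposition 1 with a relative error that is uniform in $m$.

**Proposition 3.** *In cases D1 and D2, uniformly over $x\ge1$ and $0\le m\le x$, with $\gamma:=2m/x$,*
$$\Delta_m(x)=\frac{2^{m+1}m!\,e_m}{\sqrt\pi\,c_p}\;x^{m+2p-3/2}e^{-x/2}\;\frac{\sqrt{1+\gamma}}{1+\gamma+2\gamma^2}\;\big(1+O(x^{-1})\big).$$

For fixed $m$ and $x\to\infty$, the term $\Delta_m$ dominates $\Delta_0,\dots,\Delta_{m-1}$. The proposition thus also gives the exact tail asymptotics of $X_m$, including the constant.

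To state the main result, define
$$\nu:=2m+4p+1,\qquad \Psi(\gamma):=\frac{\gamma\sqrt{8(1+\gamma)}}{1+\gamma+2\gamma^2}.$$
The function $\Psi$ is the ratio of the geometric to the arithmetic mean of $1+\gamma$ and $2\gamma^2$. Hence $0\le\Psi\le1$ on $[0,\infty)$, and $\Psi(1)=1$.

**Proposition 4.** *In cases D1 and D2, for all $m\ge1$ and all $x>0$,*
$$\left|\frac{\mathbb P(X_m>x)}{\mathbb P(\chi_\nu^2>x)}-\Psi\Big(\min\Big\{1,\frac\nu x\Big\}\Big)\right|\le\frac C{m+x}.\tag{3.3}$$
*In particular,*
$$\sup_{x>0}\big|\mathbb P(X_m\le x)-\mathbb P(\chi_\nu^2\le x)\big|\le\frac Cm.\tag{3.4}$$

Consider the test that rejects when $\mathrm{VR}^{-1/2}$ exceeds the $(1-\alpha)$-quantile of $\chi_\nu^2$. By (3.4), its asymptotic size is $\alpha+O(1/m)$. By (3.3), that size is at most $\alpha(1+C/m)$, however small $\alpha$ is.

**Remark 3.** The bound (3.4) identifies the constant $4p+1$. For fixed $\delta\ne0$, the distribution functions of $\chi^2_\nu$ and $\chi_{\nu+\delta}^2$ differ at $\nu$ by $(1+o(1))|\delta|/\sqrt{4\pi\nu}$. Any other constant therefore gives an error of order at least $m^{-1/2}$.

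Proposition 4 implies that $4m^2\mathcal G_m\to1$ in probability. Without an intercept, (3.1) is lost, and even this conclusion fails.

**Proposition 5.** *In case D0, $4m^2\mathcal G_m\overset{w}{\to}1+2\chi_1^2$ as $m\to\infty$.*

**Remark 4.** In case D1 with generalized least squares (GLS) demeaning, VR has the same limiting null distribution as in case D0 (Reichold, 2022, Remark 3). Proposition 5 therefore applies to that version of the test as well.

## 4 Critical Values

Table 1 compares the simulated quantiles of $\mathcal G_m$ with the inverse squares of the upper quantiles of $\chi_\nu^2$. No parameter is fitted.

**Table 1: Critical values of VR, multiplied by $10^5$ (simulated / chi-square)**

| Case | $m$ | $\nu$ | 1% | 5% | 10% |
|---|---|---|---|---|---|
| D1 | 1 | 7 | 344 / 293 | 579 / 505 | 772 / 692 |
| | 2 | 9 | 242 / 213 | 379 / 349 | 491 / 464 |
| | 3 | 11 | 175 / 164 | 278 / 258 | 349 / 335 |
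| | 4 | 13 | 141 / 130 | 211 / 200 | 267 / 255 |
| | 5 | 15 | 112 / 107 | 164 / 160 | 204 / 201 |
| D2 | 1 | 11 | 166 / 164 | 259 / 258 | 328 / 335 |
| | 2 | 13 | 130 / 130 | 201 / 200 | 253 / 255 |
| | 3 | 15 | 106 / 107 | 159 / 160 | 197 / 201 |
| | 4 | 17 | 92 / 90 | 130 / 131 | 159 / 163 |
| | 5 | 19 | 77 / 76 | 110 / 110 | 132 / 135 |

*Note: The simulated values are from Reichold (2022, Table A.2) and use 10,000 replications.*

In case D2, all pairs agree to within 3%. In case D1, the chi-square values are conservative, and the gap at the 5% level falls from 13% at $m=1$ to about 2% at $m=5$. We have not evaluated the constant in Proposition 4, so the accuracy for small $m$ is a numerical observation.

## 5 Empirical Illustration

Reichold (2022, Table 2) regresses the log price of Bitcoin on an intercept, a trend and the log prices of three other cryptocurrencies. For the last 100, 200 and 250 days of the sample, he reports $\mathrm{VR}=0.0010$, $0.0012$ and $0.0045$.

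Here $m=3$ and $p=2$, so $\nu=15$. The rounded statistics give $\mathrm{VR}^{-1/2}=31.6$, $28.9$ and $14.9$, with chi-square $p$-values of about $0.007$, $0.017$ and $0.46$. At the 5% level these reproduce his two rejections and one non-rejection, without a special table.

## 6 Summary and Conclusion

When the regression contains an intercept, the limiting null distribution of the variance ratio statistic has an explicit formula for any number of regressors. The distributions are stochastically ordered in $m$, which makes the test valid with cointegrated regressors. The inverse square root of the statistic is approximately $\chi^2_{2m+5}$ with an intercept and $\chi^2_{2m+9}$ with an intercept and a trend.

These results concern the distribution reached as $T\to\infty$. They do not address finite sample distortions from short-run dynamics. An exact formula under local alternatives remains open, since the errors and the regressors then have different covariance operators.

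## Appendix: Proofs

Let $\Lambda$ be a positive trace class operator, and let $M$ project onto the orthogonal complement of $g\ne0$. For small $|z|$, Cramer's rule gives
$$\|g\|^2\det(I+zM\Lambda M)=\det(I+z\Lambda)\,\langle g,(I+z\Lambda)^{-1}g\rangle.\tag{A.1}$$

In case D1, $\lambda_j=(\pi j)^{-2}$ and $\varphi_j(r)=\sqrt2\cos(\pi jr)$. The operator in case D2 is the compression of this operator to the complement of $g(r)=\sqrt{12}(r-1/2)$. The squared coefficients of $g$ are $96/(\pi j)^4$ for odd $j$ and zero otherwise. At $z=\sigma^2$ the last factor in (A.1) is thus $12\{\sigma-2\tanh(\sigma/2)\}/\sigma^3$, which confirms the table in Section 3.1.

Eigenvalue interlacing and the table give the following facts in cases D1 and D2:
$$\pi j\le\lambda_j^{-1/2}\le\pi(j+1),\tag{A.2}$$
$$\mathcal D(\sigma^2)=c_p\,e^\sigma\sigma^{1-2p}\{1+O(1/\operatorname{Re}\sigma)\}\quad\text{as }\operatorname{Re}\sigma\to\infty,\tag{A.3}$$
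$$4m^2\le e_{m-1}/e_m\le e_m/e_{m+1}\le4m^2+Cm\qquad(m\ge1).\tag{A.4}$$
We also use that, for $q\ge0$,
$$\operatorname{Re}Q(q)\ge(q-1)^2+q\ge(1+q)^2/4.\tag{A.5}$$

**Proof of Lemma 1.** We may assume $F\ge0$, so that Tonelli's theorem justifies the interchanges below. Put
$$g:=\widetilde W_0,\qquad g_j:=\langle g,\varphi_j\rangle,\qquad a:=\|g\|^2,\qquad b:=\langle g,\Sigma g\rangle,$$
and let $M$ project onto the complement of $g$.

*Step 1: rotation.* Define $Z:\mathbb R^{m+1}\to L^2$ by $Z\zeta=\sum_{l=0}^m\zeta_l\widetilde W_l$. The Gram matrix $G=Z^*Z$ is almost surely invertible. Let $\iota=[1,0,\dots,0]'$. The function $ZG^{-1}\iota$ lies in the range of $Z$, is orthogonal to $\widetilde W_1,\dots,\widetilde W_m$, and has inner product one with $g$. It is therefore a positive multiple of $W_m^+$.

The law of $Z$ is invariant under right multiplication by orthogonal matrices. We may thus replace $\iota$ by any nonzero vector, and average that vector over the standard normal density $\phi$ on $\mathbb R^{m+1}$. Substituting $G\zeta$ for the variable of integration gives
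$$\mathbb EF(W_m^+)=\int_{\mathbb R^{m+1}}\mathbb E\big[F(Z\zeta)\,\phi(G\zeta)\det G\big]\,d\zeta.$$
By the same invariance, the integrand depends only on $s=|\zeta|$. Evaluate it at $\zeta=s\iota$, and use
$$|G\iota|^2=a^2+\sum_{l=1}^m\langle\widetilde W_l,g\rangle^2,\qquad \det G=a\det G_M,$$
where $G_M$ is the Gram matrix of $M\widetilde W_1,\dots,M\widetilde W_m$. Polar coordinates yield
$$\mathbb EF(W_m^+)=\frac{2^{(1-m)/2}}{\Gamma(\frac{m+1}2)}\int_0^\infty s^m\,\mathbb E\Big[F(g)\,e^{-s^2a^2/2}\,a\det G_M\prod_{l=1}^me^{-s^2\langle\widetilde W_l,g\rangle^2/2}\Big]ds.$$

*Step 2: integration over the regressors.* Condition on $g$. Each factor in the product has expectation $(1+s^2b)^{-1/2}$. After normalization, it changes the covariance operator of $\widetilde W_l$ to
$$\Sigma_s:=\Sigma-\vartheta\,(\Sigma g)\otimes(\Sigma g),\qquad\vartheta:=s^2/(1+s^2b).$$
Under the new measure, $\mathbb E\det G_M$ equals $m!$ times the coefficient of $z^m$ in $\det(I+zM\Sigma_sM)$. This follows from the Cauchy–Binet formula in an eigenbasis of $M\Sigma_sM$, since an $m\times m$ standard normal matrix has expected squared determinant $m!$.

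Let $n_l:=\langle g,\Sigma^l(I+z\Sigma)^{-1}g\rangle$. Then $zn_1=a-n_0$ and $zn_2=b-n_1$. By (A.1) and the rank-one update formulas,
$$a\det(I+zM\Sigma_sM)=\mathcal D(z)\{n_0-z\vartheta(n_0n_2-n_1^2)\}=\mathcal D(z)\,\frac{n_0+s^2an_1}{1+s^2b}.$$
The coefficient of $z^m$ in $\mathcal D(z)n_l$ is $N_l:=\sum_j\lambda_j^lg_j^2e_m^{(j)}$. Hence $\mathbb EF(W_m^+)=\mathbb E[F(g)L_m]$, where
$$L_m:=\frac{2^{(1-m)/2}m!}{\Gamma(\frac{m+1}2)}\int_0^\infty\frac{s^me^{-s^2a^2/2}(N_0+s^2aN_1)}{(1+s^2b)^{m/2+1}}\,ds.$$

*Step 3: change of the mixing variable.* The duplication formula for the gamma function gives
$$\frac{2^{(1-m)/2}m!}{\Gamma(\frac{m+1}2)}\,\frac{s^{m+2}}{(1+s^2b)^{m/2+1}}=\sqrt{\frac2\pi}\int_0^\infty\kappa^{m+1}e^{-\kappa^2(b+s^{-2})/2}\,d\kappa.$$
Insert this in $L_m$ and use the standard integral
$$\sqrt{\frac2\pi}\int_0^\infty(N_0s^{-2}+aN_1)\,e^{-a^2s^2/2-\kappa^2/(2s^2)}\,ds=(N_0/\kappa+N_1)\,e^{-a\kappa}.$$
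The result is
$$L_m=\int_0^\infty\kappa^me^{-a\kappa-b\kappa^2/2}\sum_je_m^{(j)}(1+\kappa\lambda_j)g_j^2\,d\kappa.\tag{A.6}$$
Finally, $\mathcal D(\kappa)e^{-a\kappa-b\kappa^2/2}$ is the density of the law of $U_\kappa$ with respect to the law of $g$, because $\lambda_j^{-1}+2\kappa+\kappa^2\lambda_j=(1+\kappa\lambda_j)^2/\lambda_j$. This change of measure turns (A.6) into (3.2). $\square$

**Proof of Proposition 1.** Keep the notation above, and let $\mathcal I_n:=\int_0^\infty\kappa^ne^{-a\kappa-b\kappa^2/2}d\kappa$. Integration by parts gives $a\mathcal I_m+b\mathcal I_{m+1}=m\mathcal I_{m-1}$ for $m\ge1$. Moreover, $e_m^{(j)}=e_m(1-\theta_j)$ and $e_{m-1}^{(j)}=e_m\theta_j/\lambda_j$. It follows from (A.6) that
$$L_m-L_{m-1}=e_m\Big\{m\mathcal I_{m-1}-\sum_j\theta_jg_j^2\big(\lambda_j^{-1}\mathcal I_{m-1}+2\mathcal I_m+\lambda_j\mathcal I_{m+1}\big)\Big\}.$$
Since $\sum_j\theta_j=m$, the same change of measure gives
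$$\mathbb EF(W_m^+)-\mathbb EF(W_{m-1}^+)=e_m\int_0^\infty\frac{\kappa^{m-1}}{\mathcal D(\kappa)}\sum_j\theta_j\,\mathbb E\big[(1-\varepsilon_j^2)F(U_\kappa)\big]\,d\kappa.$$

Take $F(u)=1\{x^2\langle u,\Sigma u\rangle<\|u\|^2\}$. By (3.1), the left side is $\Delta_m(x)$. With $\kappa=x^2h$, we have $F(U_\kappa)=1\{Y>0\}$, where
$$Y:=\sum_jw_j\varepsilon_j^2,\qquad w_j:=\frac{q_j-1}{(q_j+h)^2}.$$
The weights are absolutely summable, and infinitely many are nonzero. The characteristic function of $Y$ therefore decays faster than any power, also after an exponential tilt.

Let $f_j$ be the continuous density of $Y_j:=Y+w_j\chi_2^2$, with an independent $\chi_2^2$ variable. Weighting by $\varepsilon_j^2$ turns a $\chi^2_1$ variable into a $\chi_3^2$ variable, so
$$\mathbb E\big[(1-\varepsilon_j^2)1\{Y>0\}\big]=\mathbb P(Y>0)-\mathbb P(Y_j>0)=-2w_jf_j(0).$$
The last equality follows by conditioning on $Y$, because the survival function of $\chi_2^2$ is twice its density. Consequently,
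$$\Delta_m(x)=-2e_mx^{2m}\int_0^\infty\frac{h^{m-1}}{\mathcal D(x^2h)}\sum_j\theta_jw_jf_j(0)\,dh.\tag{A.7}$$

We compute $f_j(0)$ by Fourier inversion (cf. Imhof, 1961) along the line $s=1-h^2+2i\eta$. On this line,
$$1-sw_j=Q(q_j)/(q_j+h)^2,$$
which has positive real part by (A.5). The moment generating function therefore exists there. Since $\mathcal D(x^2h)=\prod_j(1+h/q_j)$,
$$\mathbb Ee^{sY/2}=\prod_j(1-sw_j)^{-1/2}=\mathcal D(x^2h)\prod_j\{Q(q_j)/q_j^2\}^{-1/2}=\mathcal D(x^2h)\,\Phi(h,\eta),$$
where each factor is a principal root. Thus
$$-2w_jf_j(0)=-\frac1\pi\int_{\mathbb R}\frac{w_j\,\mathbb Ee^{sY/2}}{1-sw_j}\,d\eta=\frac{\mathcal D(x^2h)}\pi\int_{\mathbb R}\Phi(h,\eta)\frac{1-q_j}{Q(q_j)}\,d\eta.$$
By (A.5), $|1-q_j|/|Q(q_j)|\le4$. We may therefore sum under the integral, which proves the formula for $\Delta_m$.

For $m=0$, take $h=0$ and use $\mathbb P(Y>0)=\pi^{-1}\int_{\mathbb R}s^{-1}\mathbb Ee^{sY/2}d\eta$ with $s=1+2i\eta$. $\square$

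**Proof of Proposition 2.** (a) Put $x=v^{-1/2}$, so that $q_1<1$. Fix $h$, and let $\phi_Y$ be the characteristic function of $Y$. Then
$$\sum_jw_jf_j(0)=\frac1{2\pi}\int_{\mathbb R}\phi_Y(\eta)\sum_j\frac{w_j}{1-2i\eta w_j}\,d\eta=\frac1{2\pi i}\int_{\mathbb R}\phi_Y'(\eta)\,d\eta=0.$$
The sequence $\theta_j$ is positive and tends to zero. It is nonincreasing because $e_m(\theta_j-\theta_l)=(\lambda_j-\lambda_l)e_{m-1}^{(j,l)}$, where the superscript omits both eigenvalues.

Let $j_0$ be the last index with $w_j<0$. Then
$$-\sum_j\theta_jw_jf_j(0)=\sum_j(\theta_{j_0}-\theta_j)\,w_jf_j(0),$$
and every term on the right is nonnegative. For large $j$ the term is positive, since $w_1<0$ implies $2w_jf_j(0)=\mathbb P(Y\le0<Y_j)>0$. By (A.7), $\Delta_m(x)>0$.

By (3.1) and Lemma 1, the law of $\mathcal G_m$ has no atoms and is concentrated on $(0,\lambda_1)$. The statement about quantiles follows.

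(b) For other residuals-based tests, the effect of cointegrated regressors is studied by Choi (1994). We give a direct argument. If random step functions $f_T$ converge weakly to a continuous process, then
$$T^{-1}\sum_{t=1}^Tf_T(t/T)\,x_{2t}=o_{\mathbb P}(1).\tag{A.8}$$
To see this, replace $f_T$ by its initial value on each of $n$ blocks of equal length. The resulting sum is $o_{\mathbb P}(1)$ by the ergodic theorem. The error is at most $T^{-1}\sum_t|x_{2t}|$ times the largest oscillation of $f_T$ on a block. It vanishes in probability as $T\to\infty$ and then $n\to\infty$.

Let $\check u_t$ and $\check x_{2t}$ be the residuals of $u_t$ and $x_{2t}$ on $d_t$ and $x_{1t}$. Apply (A.8) to the rescaled versions of $d_t$, $x_{1t}$ and $\check u_t$. This gives $T^{-1}\sum_t\check x_{2t}\check x_{2t}'\to\mathbb E(x_{2t}x_{2t}')$ in probability, and $\sum_tx_{2t}\check u_t=o_{\mathbb P}(T^{3/2})$. By the Frisch–Waugh theorem,
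$$T^{-2}\sum_t(\widehat u_t-\check u_t)^2=o_{\mathbb P}(1).$$
For any sequence $a_t$, we have $T^{-4}\sum_t(\sum_{s\le t}a_s)^2\le T^{-2}\sum_ta_t^2$. Hence VR has the same limit as the statistic computed from $\check u_t$, which is $\mathcal G_{m_1}$ by (2.1). Part (a) completes the proof. $\square$

**Proof of Proposition 3.** For bounded $x$ the claim is trivial, because the leading term is then bounded away from zero. Let $x$ be large, assume first that $1\le m\le x$, and write $k:=1+h$. We use a saddlepoint argument in the manner of Daniels (1954), with estimates uniform in $m$.

By (A.5), $z_1,z_2\notin(-\infty,0]$. Let $s_1,s_2$ be their square roots with positive real part, and put $A:=s_1+s_2$ and $B:=s_1s_2$. Both are continuous in $(h,\eta)$. The coefficients of $Q$ give
$$B^2=1+2i\eta,\qquad A^2=k^2-(B-1)^2.$$
At $\eta=0$ the roots are positive or complex conjugate, so $B=1$ and $A=k$. Consequently, uniformly for $h\le3$,
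$$A=k+\frac{\eta^2-i\eta^3}{2k}+O(\eta^4).\tag{A.9}$$
Fix a small $\eta_0>0$ and let $\mathcal K:=[0,3]\times[-\eta_0,\eta_0]$.

*Step 1: $\Phi$ on $\mathcal K$.* By compactness, $\operatorname{Re}s_1$ and $\operatorname{Re}s_2$ are bounded away from zero on $\mathcal K$. Thus (A.3) gives
$$\Phi(h,\eta)=c_p^{-1}x^{2p-1}B^{p-1/2}e^{-xA/2}\{1+O(x^{-1})\}.\tag{A.10}$$
The sign is fixed by continuity in $\eta$ and positivity at $\eta=0$.

*Step 2: $S$ on $\mathcal K$.* Write $\theta_j=\lambda_j\zeta_j/(1+\lambda_j\zeta_j)$ with $\zeta_j:=e_{m-1}^{(j)}/e_m^{(j)}$. By Newton's inequalities, $e_n^{(j)}$ is log-concave in $n$. Together with $e_n=e_n^{(j)}+\lambda_je_{n-1}^{(j)}$, this implies $e_{m-1}/e_m\le\zeta_j\le e_m/e_{m+1}$. By (A.4), uniformly in $j$,
$$\theta_j=\frac{\gamma^2}{q_j+\gamma^2}\{1+O(m^{-1})\}.$$

This error is not small for small $m$, so we first subtract a term that can be summed exactly. Define
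$$R(q):=\frac{1-q}{Q(q)},\qquad \psi(q):=\frac{\gamma^2\{R(q)-R(0)\}}{q+\gamma^2}.$$
On $\mathcal K$ we have $|R(q)-R(0)|\le Cq/(1+q)$, and hence $|\psi(q)|\le C\gamma^2/(1+q)$. By (A.2), $\sum_j|\psi(q_j)|\le C\gamma^2x=O(m^2/x)$. Since $\sum_j\theta_j=m$,
$$S=mR(0)+\sum_j\psi(q_j)+O(m/x).$$

By (A.2), $q_j^{1/2}\in[\pi j/x,\pi(j+1)/x]$. The last sum therefore differs from $(x/\pi)\int_0^\infty\psi(w^2)dw$ by at most $\sup|\psi|$ plus the total variation of $\psi$. The real and imaginary parts of $\psi$ are rational of bounded degree, so they have boundedly many monotone pieces. The difference is thus $O(\gamma^2)=O(m/x)$.

Since $(x/\pi)\int_0^\infty\gamma^2(w^2+\gamma^2)^{-1}dw=m$, the terms with $R(0)$ cancel, leaving
$$S=\frac{x\gamma^2}\pi\int_0^\infty\frac{(1-w^2)\,dw}{(w^2+\gamma^2)(w^2+s_1^2)(w^2+s_2^2)}+O(m/x).$$
By residues, the integral with numerator $w^2$ equals $\pi/\{2A(B+A\gamma+\gamma^2)\}$. The integral with numerator $1$ is $(A+\gamma)/(B\gamma)$ times this value. Hence
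$$\frac Sm=S_0+O(x^{-1}),\qquad S_0:=\frac{A+\gamma(1-B)}{AB(B+A\gamma+\gamma^2)}.\tag{A.11}$$
The function $S_0$ is smooth in $(h,\eta,\gamma)\in\mathcal K\times[0,2]$. At $\eta=0$ it equals $1/(1+k\gamma+\gamma^2)$.

*Step 3: bounds outside $\mathcal K$.* By (A.5), $|S|\le4m$ everywhere. For $q\le1/4$, we have $\operatorname{Re}Q(q)\le5k^2/4$ and $|\operatorname{Im}Q(q)|\ge3|\eta|/2$. By (A.2), at least $x/8$ indices satisfy $q_j\le1/4$ once $x\ge64$. The product form of $\Phi$ then gives, for all $h\ge0$,
$$|\Phi(h,\eta)|\le\Phi(h,0)\,(1+\eta^2/k^4)^{-x/32}.\tag{A.12}$$

For $h>3$ and $\eta=0$, the numbers $s_1,s_2$ are positive with sum $k$. By (A.3) and continuity, $\mathcal D(\sigma^2)\ge C^{-1}e^\sigma(1+\sigma)^{1-2p}$ for all $\sigma\ge0$. Therefore
$$\Phi(h,0)\le C(xk)^{2p-1}e^{-xk/2}\qquad(h>3).\tag{A.13}$$

*Step 4: the integral over $\eta$.* Define $J(h)$ by
$$\int_{\mathbb R}\Phi S\,d\eta=2\sqrt\pi\,m\,c_p^{-1}x^{2p-3/2}e^{-xk/2}J(h).$$
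For $h>3$, (A.12) and (A.13) give $|J(h)|\le Ck^{2p+1}$. For $h\le3$, (A.10) and (A.12) show that the range $|\eta|>\eta_0$ contributes an amount to $J(h)$ that is exponentially small in $x$.

On $\mathcal K$, with $\eta_0$ small enough, (A.9) gives
$$e^{-x(A-k)/2}=e^{-x\eta^2/(4k)}\Big(1+\frac{ix\eta^3}{4k}\Big)+O\big((x\eta^4+x^2\eta^6)\,e^{-x\eta^2/(8k)}\big).$$
Insert (A.10) and (A.11), and expand $B^{p-1/2}S_0$ to first order in $\eta$. The odd terms integrate to zero, and each remainder contributes $O(x^{-1})$ to $J(h)$. Thus
$$J(h)=J_0(h)+O(x^{-1})\quad(h\le3),\qquad J_0(h):=\frac{\sqrt k}{1+k\gamma+\gamma^2}.$$

*Step 5: the integral over $h$.* Let $H$ have the gamma distribution with shape $m$ and rate $x/2$. Proposition 1 becomes
$$\Delta_m(x)=\frac{2^{m+1}m!\,e_m}{\sqrt\pi\,c_p}\,x^{m+2p-3/2}e^{-x/2}\;\mathbb EJ(H).$$
We have $\mathbb EH=\gamma$ and $\operatorname{Var}H\le4/x$, and each moment of $H$ is bounded uniformly over $m\le x$. Also,
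$$\mathbb P(H>3)\le e^{-x/2}\,\mathbb Ee^{xH/6}\le e^{-x/2}(3/2)^x,$$
which is exponentially small. Step 4 and the Cauchy–Schwarz inequality give $\mathbb EJ(H)=\mathbb EJ_0(H)+O(x^{-1})$.

The second derivative of $J_0$ is bounded on $[0,\infty)$, uniformly for $\gamma\in[0,2]$. Hence $\mathbb EJ_0(H)=J_0(\gamma)+O(x^{-1})$. The value $J_0(\gamma)=\sqrt{1+\gamma}/(1+\gamma+2\gamma^2)$ is bounded away from zero, which proves the claim for $m\ge1$.

For $m=0$, apply Step 4 at $h=0$ with $B^{-2}$ in place of $S/m$. This gives $\Delta_0(x)=2\pi^{-1/2}c_p^{-1}x^{2p-3/2}e^{-x/2}\{1+O(x^{-1})\}$, as required. $\square$

**Proof of Proposition 4.** First let $x\ge m$. Put $\ell:=2p-1/2$ and
$$\gamma_n:=\frac{2n}x,\qquad P_n:=\frac{(x/2)^{n+\ell}e^{-x/2}}{\Gamma(n+\ell+1)},\qquad n\ge-1.$$
The usual recursion for chi-square tails gives
$$\mathbb P(\chi_\nu^2>x)=\mathbb P(\chi_{4p-1}^2>x)+\sum_{n=0}^mP_n=\{1+O(x^{-1})\}\sum_{n=0}^mP_n,\tag{A.14}$$
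because $\mathbb P(\chi_{4p-1}^2>x)=O(P_0/x)$.

By Proposition 3 and the duplication formula, for $0\le n\le m$,
$$\frac{\Delta_n(x)}{P_n}=\frac{b_n}x\,\frac{\sqrt{8(1+\gamma_n)}}{1+\gamma_n+2\gamma_n^2}\,\{1+O(x^{-1})\},$$
where $b_n=2n+3$ in case D1 and $b_n=(2n+5)(2n+7)/(2n+4)$ in case D2. In both cases $b_n=2n+O(1)$. Therefore
$$\mathbb P(X_m>x)=\sum_{n=0}^mP_n\{\Psi(\gamma_n)+O(x^{-1})\}.\tag{A.15}$$

Let $m^*:=\min\{m,x/2\}$ and $\gamma^*:=2m^*/x$. The function $\Psi$ is smooth on $[0,2]$ with $\Psi'(1)=0$, and either $\gamma_n\le\gamma^*\le1$ or $\gamma^*=1$. In both situations,
$$|\Psi(\gamma_n)-\Psi(\gamma^*)|\le C(\gamma^*-\gamma_n)(1-\gamma_n)=\frac{4C}{x^2}(m^*-n)\Big(\frac x2-n\Big).\tag{A.16}$$
Now $(x/2-n-\ell)P_n=(x/2)(P_n-P_{n-1})$. Summation by parts gives
$$\sum_{n=0}^m(m^*-n)(P_n-P_{n-1})=\sum_{n=0}^{m-1}P_n+(m^*-m)P_m-m^*P_{-1}\le\sum_{n=0}^mP_n.$$
Since $m^*-n\le x/2$, it follows that
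$$\sum_{n=0}^m(m^*-n)\Big(\frac x2-n\Big)P_n\le(1+\ell)\,\frac x2\sum_{n=0}^mP_n.$$
Together with (A.14)–(A.16), this shows that the ratio in (3.3) equals $\Psi(\gamma^*)+O(x^{-1})$. Replacing $\gamma^*$ by $\min\{1,\nu/x\}$ costs another $O(x^{-1})$. As $x\ge(m+x)/2$, this proves (3.3) for $x\ge m$.

Chebyshev's inequality gives $\mathbb P(\chi_\nu^2>m)=1-O(1/m)$. The case $x=m$ of (3.3) then gives $\mathbb P(X_m>m)=1-O(1/m)$. By monotonicity, both tails equal $1-O(1/m)$ for all $x<m$, which proves (3.3) in that range.

Finally, for $x>\nu$, Chebyshev's inequality gives
$$\mathbb P(\chi_\nu^2>x)\{1-\Psi(\nu/x)\}\le\frac{2\nu}{(x-\nu)^2}\;C\Big(1-\frac\nu x\Big)^2\le\frac{2C}\nu.$$
This and (3.3) imply (3.4). $\square$

**Proof of Proposition 5.** In case D0, $\lambda_j=\omega_j^{-2}$ and $\varphi_j(r)=\sqrt2\sin(\omega_jr)$, where $\omega_j=(j-1/2)\pi$. We use the construction in Remark 1.

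Let $n(\sigma)$ count the $K_j$ below $\sigma^2$. Then $\mathbb P(n(\sigma)=n)=\sigma^{2n}/\{(2n)!\cosh\sigma\}$. Thus $2n(\sigma)$ is a Poisson variable with mean $\sigma$, conditioned on being even, an event of probability at least $1/2$. It follows that $2n(\sigma)/\sigma\to1$ in probability. Since $\kappa^*\le\sigma^2$ if and only if $n(\sigma)>m$, we obtain $\kappa^*/(4m^2)\to1$ in probability.

Condition on $\kappa^*=\sigma^2$ and on $j^*$, which are independent of the $\varepsilon_j$. Put
$$V(r):=\int_r^1U_{\sigma^2}(s)\,ds=\sqrt2\sum_j\frac{\varepsilon_j\cos(\omega_jr)}{\omega_j^2+\sigma^2}.$$
For $U_{\sigma^2}$, the numerator of the ratio in (2.1) equals $V(0)^2-2V(0)\int_0^1V+\|V\|^2$. As $\sigma\to\infty$, Riemann sums give
$$\mathbb E\|U_{\sigma^2}\|^2=\sum_j\frac{\omega_j^2}{(\omega_j^2+\sigma^2)^2}\sim\frac1{4\sigma},\qquad \mathbb E\|V\|^2=\sum_j\frac1{(\omega_j^2+\sigma^2)^2}\sim\frac1{4\sigma^3}.$$
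In each sum the largest term is $O(1/\sigma)$ times the total. Each squared norm, divided by its mean, therefore tends to one in probability.

The variable $V(0)$ is normal with mean zero and variance $2\mathbb E\|V\|^2$. The variable $\int_0^1V$ has mean zero and variance at most $2\sigma^{-4}\sum_j\omega_j^{-2}=\sigma^{-4}$, so the cross term is $O_{\mathbb P}(\sigma^{-7/2})$. Hence $\sigma^2$ times the ratio converges weakly to $1+2\chi_1^2$.

It remains to replace the single coordinate $\varepsilon_{j^*}$ as in Remark 1. Uniformly in $j^*$, this changes $\|U_{\sigma^2}\|^2$, $V(0)$ and $\int_0^1V$ by $O_{\mathbb P}(\sigma^{-2})$, and $\|V\|^2$ by $O_{\mathbb P}(\sigma^{-4})$. These changes do not affect the limit. Since $\kappa^*/(4m^2)\to1$, the proposition follows. $\square$
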